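# Density and hazard estimation in censored location-scale regression: exact minimax rates and limit theory in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the conditional density and hazard of a right-censored response $Y=m(X)+\sigma(X)\varepsilon$, with $\varepsilon$ independent of $X$. The covariate has a density on $[0,1]^d$ bounded away from zero and infinity. The functions $m$ and $\sigma$ have Hölder smoothness $\alpha$. The error density has smoothness $\beta$ and a left tail no heavier than Cauchy. Censoring is conditionally independent and leaves a fixed conditional quantile observable at every $x$, but its law need not be continuous in either variable.

For all $\alpha,\beta>0$ and all $d$, we determine the pointwise minimax risk up to constants. At points whose residual lies within the range covered by the pooled follow-up, the rate is $n^{-\beta/(2\beta+1)}+n^{-(\beta\wedge1)/(2+d/\alpha)}$. If follow-up near $x$ also covers the point, the rate is unchanged for $\beta\ge1/2$, and improves to $n^{-\beta/(2\beta+1+d/\alpha)}$ for $\beta<1/2$. For $\beta>1$ and suitable bandwidths, we also obtain a uniform i.i.d. representation and, at almost every point and when the bias is negligible, local weak convergence. These extend the theorems of Van Keilegom and Veraverbeke (2002), for modified estimators, to every dimension and to nonsmooth censoring and design.

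KEY WORDS: Asymptotic representation; Conditional density; Hazard rate; Location-scale model; Minimax rate; Right censoring.

## 1 Introduction

Suppose that a response $Y$, which may be right censored, depends on a fully observed covariate $X\in[0,1]^d$ through
$$Y=m(X)+\sigma(X)\varepsilon. \tag{1.1}$$
Here $\varepsilon$ and $X$ are independent, and $m$, $\sigma$ and the law of $\varepsilon$ are unknown. We wish to estimate the conditional density $f(y|x)$ and the conditional hazard $\lambda(y|x)$.

Van Keilegom and Veraverbeke (2002), building on Van Keilegom and Akritas (1999), showed that (1.1) brings two benefits. It gives a one-dimensional rate of convergence, and it allows information about the right tail to be transferred from lightly censored to heavily censored covariate values. They proved an i.i.d. representation and local weak convergence, with rate at best $n^{-2/5}$. Their theorems require $d=1$, a twice differentiable design density, a fifth moment, and four derivatives in $(x,y)$ of the conditional subdistribution functions of the observations. The last requirement constrains the censoring law. They give no lower bound.

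Our first contribution is a representation and a limit theorem for every $d$, every smoothness $\alpha>0$ of $(m,\sigma)$, and every smoothness $\beta>1$ of the error density. We keep their follow-up condition, a design density bounded above and below, and a bound on the left tail. We need no moments, and no continuity of the design density or the censoring law.

Our second contribution measures both benefits exactly, under the same conditions and for all $\alpha,\beta>0$. When the tail may have to be transferred, the pointwise minimax rate is
$$n^{-\beta/(2\beta+1)}+n^{-(\beta\wedge1)/(2+d/\alpha)}. \tag{1.2}$$
For instance, it equals $n^{-2/5}$ when $d=3$, $\alpha=6$ and $\beta=2$, whereas the usual rate for a twice differentiable function of four variables is $n^{-1/4}$. When follow-up near $x$ extends beyond $y$, the rate is still (1.2) if $\beta\ge1/2$, but is faster by a power of $n$ if $\beta<1/2$. Transfer of the tail therefore costs nothing in rate if and only if $\beta\ge1/2$.

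Our estimators differ from theirs. Smoothing a conditional distribution function over $x$ does not exploit all the smoothness of $m$ and $\sigma$, since $F(y|x)$ generally has at most $\beta+1$ derivatives in $x$. We instead fit polynomials inside the residuals. The faster rate for $\beta<1/2$ uses a separate construction, which compares pairs of candidate quantile surfaces. The estimators use the parameters of the smoothness class, and we do not address adaptation or computation.

Without (1.1), conditional hazards were studied by McKeague and Utikal (1990) and Li and Doss (1995), and minimax theory for conditional densities was developed by Efromovich (2007) and Bertin, Lacour and Rivoirard (2016). Efromovich (2005) and Samb (2011) estimate the error density from uncensored residuals, which does not require locating that density at a given $x$. Linton, Mammen, Nielsen and Van Keilegom (2011) estimate a regression function and an error hazard in a smooth multiplicative model with filtered data. Zhao and Yang (2023) give minimax rates for the location function when the error law is known. Juditsky, Lepski and Tsybakov (2009) study composite functions in white noise under supremum loss; the exponent that we find for $\beta<1/2$ also occurs there, with a logarithmic factor. To our knowledge, the pointwise minimax rate for $f(y|x)$ in (1.1) has not been determined before, even without censoring.

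Section 2 defines the estimators and lists the assumptions. The theorems are stated in Section 3 and proved in Section 4, using propositions collected in the Appendix.

## 2 Definitions and assumptions

The censoring time $C\in(-\infty,\infty]$ is independent of $Y$ given $X$. We observe $n$ independent copies of $(X,Z,\Delta)$, where $Z=Y\wedge C$ and $\Delta=I(Y\le C)$. Let $F_e$, $f_e$, $\lambda_e$ and $\Lambda_e$ be the distribution function, density, hazard and cumulative hazard of $\varepsilon$. Put
$$e=e(x,y)=\frac{y-m(x)}{\sigma(x)},\quad E=e(X,Z),\quad r(t|x)=P(E\ge t|X=x),\quad r(t)=P(E\ge t).$$
Then $f(y|x)=f_e(e)/\sigma(x)$ and $\lambda(y|x)=\lambda_e(e)/\sigma(x)$. Expectation is denoted by $\mathbb E$, and $|\cdot|$ is the maximum norm.

We use the normalization of Van Keilegom and Akritas (1999). Fix a Lipschitz probability density $J$ on $\mathbb R$ that vanishes outside $[s_0,s_1]\subset(0,1)$, and choose $m,\sigma$ so that
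$$\int F_e^{-1}(s)J(s)\,ds=0,\qquad \int F_e^{-1}(s)^2J(s)\,ds=1. \tag{2.1}$$
Let $L>1$ be the constant in the assumptions below. Set $A=8L^4/s_0$, $v_1=-\log(1-s_1)$ and $\Phi(v)=\int_0^{1-\exp(-v)}J(s)\,ds$. For a function $\Lambda$, not necessarily monotone, define
$$T_j(\Lambda)=t_\Lambda^j-\int_{-A}^{t_\Lambda}jt^{j-1}\Phi(\Lambda(t))\,dt\quad(j=1,2),\qquad t_\Lambda=A\wedge\inf\{t\ge-A:\Lambda(t)>v_1\}.$$
These express the two integrals in (2.1) in terms of a cumulative hazard.

For a pair of functions $g=(g_1,g_2)$ with $g_2>0$, write
$$E^g=\frac{Z-g_1(X)}{g_2(X)},\qquad N^g(t)=I(E^g\le t,\Delta=1),\qquad R^g(t)=I(E^g\ge t).$$

Let $a=a_n$ and $b=b_n$ be bandwidths, and let $p\ge\alpha-1$ be a nonnegative integer. The kernel $K_1$ is a Lipschitz probability density supported in $[-1,1]^d$, with $K_1(0)>0$. The kernel $K_2$ is Lipschitz, is supported in $[-1,1]$, integrates to one, and has vanishing moments of all integer orders $1\le j<\beta$. Let $\pi$ be the vector of monomials of degree at most $p$, and put
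$$K_{1x}(u)=a^{-d}K_1\Big(\frac{u-x}a\Big),\qquad \pi_x(u)=\pi\Big(\frac{u-x}a\Big),\qquad K_{2b}(t)=b^{-1}K_2(t/b).$$
After discarding at most two observations, we take $n$ divisible by three. Split the sample into three equal parts, with empirical means $\mathbb P_1,\mathbb P_2,\mathbb P_3$.

*Step 1: a pilot.* Divide $[0,1]^d$ into cubic cells of side $1/\lfloor1/a\rfloor$. Assign to each cell a block $B$, namely a cube of $3^d$ cells that contains it and its neighbours. Cut $B$ into $k_0^d$ equal subcubes $B_l$, where $k_0$ is a large constant chosen in Proposition A.3. Let $\hat\Lambda_l^g$ be the Nelson–Aalen estimator computed from the pairs $(E_i^g,\Delta_i)$ in the first part that have $X_i\in B_l$.

Consider the pairs $g$ of polynomials of degree at most $p$ with $|g_1|\le2L$ and $(2L)^{-1}\le g_2\le2L$ on $B$. Let $\tilde g_B$ minimize
$$Q(g)=\max_l\big\{|T_1(\hat\Lambda_l^g)|+|T_2(\hat\Lambda_l^g)-1|\big\}$$
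over a finite $n^{-1}$-net of this set in the supremum norm $\|\cdot\|_B$. With $B(x)$ the block assigned to the cell of $x$, put $\tilde g(x)=(\tilde m(x),\tilde\sigma(x))=\tilde g_{B(x)}(x)$.

*Step 2: a correction.* With $g=\tilde g_{B(x)}$, define
$$\hat G_x(s)=\mathbb P_2[(K_{1x}\pi_x\pi_x^T)(X)R^g(s)],\qquad \hat\Lambda_x(t)=\int_{-\infty}^t\pi(0)^T\hat G_x(s)^{-1}\,\mathbb P_2[(K_{1x}\pi_x)(X)\,dN^g(s)],$$
using a generalized inverse if necessary. This is the local least squares method of Li and Doss (1995), applied to the pilot residuals. Let $\hat g=(\hat m,\hat\sigma)$, where
$$\hat m(x)=\tilde m(x)+\tilde\sigma(x)T_1(\hat\Lambda_x),\qquad \hat\sigma(x)=\tilde\sigma(x)\big\{(T_2(\hat\Lambda_x)-T_1(\hat\Lambda_x)^2)\vee\tfrac14\big\}^{1/2}.$$

*Step 3: pooling.* For any pair $g$, let $\hat r(s)=\mathbb P_3R^g(s)$ and
$$\hat\Lambda_e^g(t)=\int_{-\infty}^t\frac{\mathbb P_3\,dN^g(s)}{\hat r(s)},\qquad \hat\lambda_e^g(t)=\int K_{2b}(t-s)\,d\hat\Lambda_e^g(s).$$
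The latter is the estimator of Ramlau-Hansen (1983). With $\hat e=(y-g_1(x))/g_2(x)$, put
$$\hat\lambda^g(y|x)=\hat\lambda_e^g(\hat e)/g_2(x),\qquad \hat f^g(y|x)=\hat\lambda^g(y|x)\exp\{-\hat\Lambda_e^g(\hat e)\}. \tag{2.2}$$
The estimators $\hat\lambda(y|x)$ and $\hat f(y|x)$ are the averages of (2.2), with $g=\hat g$, over the three cyclic permutations of the parts.

To describe their leading terms, let
$$M(t)=I(E\le t,\Delta=1)-\Lambda_e(t\wedge E),\qquad W(s)=\int_s^\infty\binom1t J(F_e(t))(1-F_e(t))\,dt,$$
$$G_x(s)=\mathbb E[(K_{1x}\pi_x\pi_x^T)(X)\,r(s|X)],\qquad w_x(u,s)=\pi(0)^TG_x(s)^{-1}\pi_x(u)K_{1x}(u),$$
$$U_n(x)=\frac1n\sum_{i=1}^n\int w_x(X_i,s)W(s)\,dM_i(s),\qquad V_n(t)=\frac1n\sum_{i=1}^n\int\frac{K_{2b}(t-s)}{r(s)}\,dM_i(s).$$
Both $U_n$ and $V_n$ are averages of centred i.i.d. variables. Further, put
$$\psi_\lambda(t)=\lambda_e(t)\binom1t,\qquad \psi_f(t)=f_e(t)\binom1t,\qquad \delta_n^2=\frac1{na^d}+\frac1{nb}.$$

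The Hölder ball $\Sigma(\alpha,L)$ consists of the functions whose derivatives of orders $0,\dots,\ell=\lceil\alpha\rceil-1$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $L$. We use the following assumptions.

**(A1)** $X$ has a density $f_X$ on $[0,1]^d$ with $L^{-1}\le f_X\le L$.

**(A2)** $m,\sigma\in\Sigma(\alpha,L)$ and $\sigma\ge L^{-1}$.

**(A3)** On the half-line $I_e=\{t:r(t)\ge L^{-1}\}$, $f_e$ belongs to $\Sigma(\beta,L)$. Also $t^2f_e(t)\le L$ for $t\le0$.

**(A4)** For some $\tau\le L$, $F_e(\tau)\ge s_1+L^{-1}$ and $r(\tau|x)\ge L^{-1}$ for all $x$.

**(A5)** For some $c>0$: $na^{d+2\alpha}=O(\log n)$, $b=O(n^{-c})$, and $nb^2\min(a^d,b)\ge n^c$ for large $n$.

Since $s_1$ may be small, (A4) permits heavy censoring. We estimate on the sets
$$\Omega=\{(x,y):-L\le e\le L,\ r(e+L^{-1})\ge L^{-1}\},$$
$$\Omega_0=\{(x,y)\in\Omega: r(e+L^{-1}|u)\ge L^{-1}\text{ whenever }|u-x|\le L^{-1}\},$$
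where $e=e(x,y)$. At a point of $\Omega$, every subject with covariate near $x$ may leave the study before $y$. At a point of $\Omega_0$, a positive fraction of them is followed beyond $y$.

Finally, let $\omega_{n1}$ be the largest error, over all blocks, of the best uniform approximation of $(m,\sigma)$ by polynomials of degree $p$. Let $\omega_{n2}=\sup\{|K_{2b}*\lambda_e(t)-\lambda_e(t)|:t+L^{-1}\in I_e\}$, and put $\omega_n=\omega_{n1}+\omega_{n2}$. By Taylor's theorem, $\omega_{n1}=O(a^\alpha)$ and $\omega_{n2}=O(b^\beta)$.

## 3 Main results

**Theorem 3.1** *Assume (A1)–(A5), with $d\ge1$, $\alpha>0$ and $\beta>1$. Then, for some $c>0$ and uniformly in $(x,y)\in\Omega$,*
$$\sigma(x)\{\hat\lambda(y|x)-\lambda(y|x)\}=V_n(e)+\psi_\lambda'(e)^TU_n(x)+O_P(n^{-c}\delta_n+\omega_n),$$
$$\sigma(x)\{\hat f(y|x)-f(y|x)\}=(1-F_e(e))V_n(e)+\psi_f'(e)^TU_n(x)+O_P(n^{-c}\delta_n+\omega_n).$$
*Both errors are uniformly $O_P(\delta_n(\log n)^{1/2}+\omega_n)$. The restriction $e\ge-L$ in $\Omega$ may be dropped if $f_e$ is twice differentiable on $(-\infty,0]$ and*
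$$\sup_{t\le0}t^2\{|f_e'(t)|+|f_e''(t)|\}<\infty. \tag{3.1}$$

Call an interior point $x$ *regular* if, for almost every $s$, it is a Lebesgue point of $u\mapsto f_X(u)r(s|u)$. By the Lebesgue differentiation theorem and Fubini's theorem, almost every $x$ is regular. If these functions are continuous, every interior $x$ is regular. Let $K^*(v)=\pi(0)^T(\int K_1\pi\pi^T)^{-1}\pi(v)K_1(v)$.

**Theorem 3.2** *Assume (A1)–(A5), $\beta>1$, $\omega_n=o(\delta_n)$ and $a^d/(a^d+b)\to\kappa\in[0,1]$. Let $x$ be regular, let $(x,y')\in\Omega$ for all $y'$ near $y$, and let $r$ be continuous at $e=e(x,y)$. Fix $T>0$ and put $y_t=y+\sigma(x)bt$. Then, in $C([-T,T])^2$,*
$$\frac{\sigma(x)}{\delta_n}\binom{(\hat\lambda-\lambda)(y_t|x)}{(\hat f-f)(y_t|x)}\ \Rightarrow\ \sqrt\kappa\binom1{1-F_e(e)}V(t)+\sqrt{1-\kappa}\binom{\psi_\lambda'(e)^TU}{\psi_f'(e)^TU}.$$
*The vector $U$ and the process $V$ are independent, centred and Gaussian, with*
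$$\operatorname{Var}U=\frac{\|K^*\|_2^2}{f_X(x)}\int\frac{W(s)W(s)^T}{r(s|x)}\,d\Lambda_e(s),\qquad \operatorname{Cov}(V(t),V(t'))=\frac{\lambda_e(e)}{r(e)}\int K_2(v)K_2(v+t-t')\,dv.$$

The setting of Van Keilegom and Veraverbeke (2002) is contained in the case $d=1$, $\alpha=\beta=2$, $a=b$, with (3.1) in force. Under their assumptions, taking $p=2$ and a fourth-order kernel $K_2$ gives $\omega_n=o(a^2)$. The remainder in Theorem 3.1 then has their order, with no bias term, and the limit is centred even when $a\asymp n^{-1/5}$.

For any $\beta>1$, $\alpha$ and $d$, take $a=n^{-1/(2\alpha+d)}$ and let $b^\beta$ equal (1.2). Then (A5) holds and $\delta_n+\omega_n$ has the order (1.2). The next theorem shows that this order is optimal, and also treats $\beta\le1$.

Fix $(x_0,y_0)\in[0,1]^d\times\mathbb R$. Let $\mathcal P$ be the class of models satisfying (A1)–(A4) for which $(x_0,y_0)\in\Omega$. Let $\mathcal P_0$ be the subclass for which $(x_0,y_0)\in\Omega_0$. For $\vartheta=f(y_0|x_0)$ or $\vartheta=\lambda(y_0|x_0)$, write
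$$\mathcal R_n(\mathcal P)=\inf_{\hat\vartheta}\sup_{\mathcal P}\{\mathbb E(\hat\vartheta-\vartheta)^2\}^{1/2}.$$

**Theorem 3.3** *Let $d\ge1$, $\alpha,\beta>0$ and $\gamma=d/\alpha$. Let $L$ be large enough, depending only on $\alpha,\beta,d,J$ and $y_0$. For both the density and the hazard,*
$$\mathcal R_n(\mathcal P)\asymp n^{-\beta/(2\beta+1)}+n^{-(\beta\wedge1)/(2+\gamma)},$$
$$\mathcal R_n(\mathcal P_0)\asymp\begin{cases}n^{-\beta/(2\beta+1)}+n^{-(\beta\wedge1)/(2+\gamma)},&\beta\ge1/2,\\[2pt] n^{-\beta/(2\beta+1+\gamma)},&\beta<1/2.\end{cases}$$
*The rate for $\mathcal P_0$ is also the minimax rate for its subclass of uncensored models.*

## 4 Proofs

Throughout, $n$ is large, and $K$ and $c$ are positive constants whose values may change. In the proof of Theorem 3.3 and in Proposition A.3, all constants are uniform over the class of models.

For $\theta\in\mathbb R^2$, put $\phi_\theta(t)=\theta_1+(1+\theta_2)t$, $\Lambda_\theta=\Lambda_e\circ\phi_\theta$, $\lambda_\theta=\Lambda_\theta'$ and $f_\theta=(F_e\circ\phi_\theta)'$. To a pair $g$ we associate
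$$\theta(u)=\theta^g(u)=\frac{(g_1(u)-m(u),\ g_2(u)-\sigma(u))^T}{\sigma(u)},\qquad \phi_u=\phi_{\theta(u)}.$$
Then $E=\phi_X(E^g)$. For fixed $g$, conditional independence of $Y$ and $C$ makes
$$M^g(t)=M(\phi_X(t))=N^g(t)-\int_{-\infty}^tR^g(s)\lambda_{\theta(X)}(s)\,ds$$
a counting process martingale. Wherever $\hat r(s)>0$,
$$d\hat\Lambda_e^g(s)=\frac{\mathbb P_3[R^g(s)\lambda_{\theta(X)}(s)]}{\hat r(s)}\,ds+\frac{\mathbb P_3\,dM^g(s)}{\hat r(s)}. \tag{4.1}$$

Put $\rho=(\log n/(na^d))^{1/2}$. We write $\mathrm{Rem}$ for any term that is uniformly $O_P(n^{-c}\delta_n+\omega_n)$ for some $c>0$. Under (A5), $\omega_{n1}=O(\rho)$, and each of $a$, $b$, $\rho/b$, $\delta_n/b$ and $n^{-1/2}/\delta_n$ is $O(n^{-c})$. Let $U^{(2)}$ and $V^{(3)}$ be the averages defining $U_n$ and $V_n$, taken over the second and third parts respectively.

**Proof of Theorem 3.1.** Take $g=\hat g$. By Proposition A.5,
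$$\hat\lambda_e^g(\hat e)=\lambda_e(\hat e)+V^{(3)}(e)+\mathrm{Rem},\qquad \hat\Lambda_e^g(\hat e)=\Lambda_e(\hat e)+\mathrm{Rem}.$$
Put $\theta^-=-\theta(x)/(1+\theta_2(x))$. Then $\hat e=\phi_{\theta^-}(e)$ and $\sigma(x)/\hat\sigma(x)=1+\theta_2^-$. Proposition A.4 gives $\theta^-=O_P(\rho)$ and $\theta^-=U^{(2)}(x)+\mathrm{Rem}$. Hence, by Proposition A.1(ii),
$$\sigma(x)\hat\lambda^g(y|x)=\lambda_{\theta^-}(e)+V^{(3)}(e)+\mathrm{Rem}=\lambda_e(e)+\psi_\lambda'(e)^TU^{(2)}(x)+V^{(3)}(e)+\mathrm{Rem}.$$
Since $F_e(\hat e)-F_e(e)=O_P(\rho)$, we likewise have
$$\sigma(x)\hat f^g(y|x)=f_{\theta^-}(e)+(1-F_e(e))V^{(3)}(e)+\mathrm{Rem},$$
and we expand $f_{\theta^-}$ in the same way. Averaging over the cyclic permutations turns $U^{(2)}$ and $V^{(3)}$ into $U_n$ and $V_n$. The uniform rate follows from the bounds on $U^{(2)}$ and $V^{(3)}$ in Propositions A.4 and A.5. Under (3.1), none of the propositions needs a lower bound on $e$. ∎

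**Proof of Theorem 3.2.** By Theorem 3.1 and the continuity of $\psi_\lambda'$, $\psi_f'$ and $F_e$, it suffices to show that
$$\big((na^d)^{1/2}U_n(x),\ (nb)^{1/2}V_n(e+b\,\cdot)\big)\Rightarrow(U,V).$$
We compute covariances with the martingale isometry. For almost every $s\le\tau$, regularity of $x$ gives $G_x(s)\to f_X(x)r(s|x)\int K_1\pi\pi^T$, and then
$$a^d\,\mathbb E[w_x(X,s)^2r(s|X)]\to\frac{\|K^*\|_2^2}{f_X(x)r(s|x)}.$$
As $|w_x|\le KK_{1x}$ for $s\le\tau$, dominated convergence yields $\operatorname{Var}U$. The covariance of the second component is
$$\int K_2(t-v)K_2(t'-v)\frac{\lambda_e(e+bv)}{r(e+bv)}\,dv,$$
which has the stated limit. The cross-covariance is $O((a^db)^{1/2})$.

The normalized summands are bounded by $K(na^d)^{-1/2}$ and $K(nb)^{-1/2}$, so Lindeberg's theorem gives convergence of the finite-dimensional distributions. Since $K_2$ is Lipschitz, increments of the second component have second moment at most $K(t-t')^2$. Kolmogorov's criterion gives tightness. ∎

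**Proof of Theorem 3.3.** Write $e_0=e(x_0,y_0)$. Both targets lie in $[0,L^3]$, and we truncate all estimators to this interval. Events of probability $O(n^{-1})$ can then be ignored in the upper bounds.

*Part 1: the upper bound on $\mathcal P$.* Take $a=n^{-1/(2\alpha+d)}$ and $b=n^{-1/(2\beta+1)}$, and use (2.2) with the pilot $g=\tilde g$. By Proposition A.3,
$$\sup_u\mathbb E|\theta(u)|^2\le Kn^{-2/(2+\gamma)},\qquad P(\sup_u|\theta(u)|>K\rho)=O(n^{-1}). \tag{4.2}$$
Outside an event of probability $O(n^{-1})$, we therefore have $\hat e+b\le e_0+(2L)^{-1}$ and $\phi_u(e_0+(2L)^{-1})\le e_0+L^{-1}$ for all $u$. By Hoeffding's inequality we may also assume that $\hat r(e_0+(2L)^{-1})\ge(2L)^{-1}$.

In the martingale part of (4.1) we may thus replace $1/\hat r$ by the predictable process $(1/\hat r)\wedge2L$. Its contributions to $\hat\lambda_e^g(\hat e)$ and $\hat\Lambda_e^g(\hat e)$ then have second moments $O((nb)^{-1})$ and $O(n^{-1})$. By Proposition A.1, the contributions of the first term of (4.1) differ from $\lambda_e(e_0)$ and $\Lambda_e(e_0)$ by at most
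$$K\{b^\beta+|\theta(x_0)|^{\beta\wedge1}+\mathbb P_3|\theta(X)|^{\beta\wedge1}\}\quad\text{and}\quad K\{|\theta(x_0)|+\mathbb P_3|\theta(X)|\},$$
respectively. With (4.2), this proves the upper bound on $\mathcal P$, and hence on $\mathcal P_0$ for $\beta\ge1/2$. It also shows that $\exp\{-\hat\Lambda_e^g(\hat e)\}$ estimates $1-F(y_0|x_0)$ with root mean square error $O(n^{-1/(2+\gamma)})$.

*Part 2: the upper bound on $\mathcal P_0$ for $\beta<1/2$.* Put
$$h=n^{-1/(2\beta+1+\gamma)},\qquad \bar\rho=n^{-1/(2+\gamma)}\log n.$$
Comparison of exponents shows that
$$\bar\rho^2\le h\le\bar\rho\le h^\beta. \tag{4.3}$$

The quantile surface through $(x_0,y_0)$ is $q_0=m+e_0\sigma$. For each pair of candidate surfaces we shall construct a statistic that estimates $\lambda_e(e_0)$ well whenever either candidate equals $q_0$. Combining pairwise estimators is an idea found in Cai and Low (2004), Goldenshluger and Lepski (2009) and Juditsky and Nemirovski (2020). Here each pair receives its own neighbourhood of $x_0$, which avoids a logarithmic loss.

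Replace the pilot of Part 1 by a nearest element $(\bar m,\bar\sigma)$ of a finite uniform $n^{-1}$-net of the pairs satisfying (A2). Put $\bar q=\bar m+\bar\sigma\,(y_0-\bar m(x_0))/\bar\sigma(x_0)$. By (4.2), we may condition on the first part of the sample and assume that $\|\bar\sigma-\sigma\|_\infty\le\bar\rho$ and $\|\bar q-q_0\|_\infty\le\bar\rho$. With $L'=L+L^2$, the set of candidates
$$\mathcal Q=\{q\in\Sigma(\alpha,L'):q(x_0)=y_0,\ \|q-\bar q\|_\infty\le\bar\rho\}$$
then contains $q_0$. (If $\mathcal Q$ is empty, the estimator is set to zero.)

*The scale of a pair.* For $j\ge0$, let $H_j=2^jh^{1/\alpha}$ and $\mathcal B_j=\{u\in[0,1]^d:|u-x_0|\le H_j\}$. Let $\mathcal N_j$ be a maximal $h$-separated subset of $\mathcal Q$ for $\|\cdot\|_{\mathcal B_j}$. Put $A_1=2L'+36L+2$. The scale of $(q,q')\in\mathcal Q^2$ is the smallest $j$ such that
$$\|q-q'\|_{\mathcal B_j}\le A_1H_j^\alpha.$$
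By minimality and (4.3), $H_j^\alpha\le K\bar\rho$. If $\alpha\le1$, the scale is always zero. Let $q_1,q_2$ be nearest elements of $\mathcal N_j$ to $q,q'$.

We shall use the following consequence of Taylor's theorem and the equivalence of norms on polynomials of fixed degree:

(∗) If $\varphi\in\Sigma(\alpha,2L')$ and $\|\varphi\|_{\mathcal B_j}\le KH_j^\alpha$, then $H_j^{-\alpha}\varphi$, rescaled from $\mathcal B_j$ to the unit cube, belongs to a fixed $\alpha$-Hölder ball.

*The statistic of a pair.* For $S\subset[0,1]^d\times\mathbb R$, define the occurrence and the exposure by
$$\mathcal O(S)=\mathbb P_3I((X,Z)\in S,\Delta=1),\qquad \mathcal E(S)=\mathbb P_3\int\frac{I((X,y)\in S,Z\ge y)}{\bar\sigma(X)}\,dy.$$
Put $\nu(S)=\mathbb E\,\mathcal E(S)$. Then $\mathbb E\,\mathcal O(S)/\nu(S)$ is a weighted average of $\bar\sigma(u)\lambda(y|u)$ over $S$. Consider the tubes
$$S_i(t)=\Big\{(u,y):u\in\mathcal B_j,\ \Big|\frac{y-q_i(u)}{\bar\sigma(u)}-t\Big|\le h\Big\},\qquad i=1,2.$$
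Suppose that $\|q_i-q_0\|_{\mathcal B_j}\le Kh$ and $|t|\le K\bar\rho$. On $S_i(t)$ we then have $e(u,y)=e_0+t+O(h+\bar\rho^2)$. By (4.3),
$$\bar\sigma(u)\lambda(y|u)=\lambda_e(e_0+t)+O(h^\beta)\qquad\text{on }S_i(t). \tag{4.4}$$

If $j=0$, put $k=1$ and $\hat\ell(q,q')=\mathcal O(S_1(0))/\mathcal E(S_1(0))$. Ratios with zero denominator are set to zero.

If $j\ge1$, let $\Gamma=(q_1-q_2)/\bar\sigma$, and let $D$ be a value of $\Gamma$ on $\mathcal B_j$ of largest modulus. Minimality of $j$ gives $|D|\ge(A_1-2)H_{j-1}^\alpha/L$. Thus $|D|\ge36h$ and $|D|\asymp H_j^\alpha$. Let $\mathcal T$ be the set of multiples of $3h$ between $D/4$ and $D/3$. Its cardinality $k$ satisfies $1\le k\asymp|D|/h\asymp2^{j\alpha}$. Let $\hat\mu(t,t')$ be the ratio $\mathcal O/\mathcal E$ on $S_1(t)\cap S_2(t')$, and put
$$\hat\ell(q,q')=\frac1{k^2}\sum_{t,t'\in\mathcal T}\{\hat\mu(-t,0)+\hat\mu(0,t')-\hat\mu(-t,t')\}. \tag{4.5}$$

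In both cases $\hat\ell(q,q')=\sum_Sc_S\,\mathcal O(S)/\mathcal E(S)$, where the sum runs over at most $3k^2$ disjoint sets, $|c_S|\le1/k$ and $\sum|c_S|\le3$. If $q=q_0$ or $q'=q_0$, then
$$\sum_Sc_S\frac{\mathbb E\,\mathcal O(S)}{\nu(S)}=\lambda_e(e_0)+O(h^\beta). \tag{4.6}$$
For $j=0$ this is (4.4). For $j\ge1$ and $q=q_0$, (4.4) shows that the population value of each summand in (4.5) is, up to $O(h^\beta)$,
$$\lambda_e(e_0-t)+\lambda_e(e_0)-\lambda_e(e_0-t).$$
For $q'=q_0$ it is $\lambda_e(e_0)+\lambda_e(e_0+t')-\lambda_e(e_0+t')$, with the same error.

*The exposures.* We claim that every set in the sum satisfies
$$\nu(S)\ge cH_j^dh/k. \tag{4.7}$$
On these sets $e(u,y)\le e_0+K\bar\rho$ and $|u-x_0|\le K\bar\rho^{1/\alpha}$. Hence $P(Z\ge y|X=u)\ge L^{-1}$, by the definition of $\Omega_0$. This proves (4.7) for $j=0$.

Let $j\ge1$, so that $\alpha>1$. For a set $S=S_1(t)\cap S_2(t')$ occurring in (4.5), the number $v=t'-t$ satisfies $1/4\le v/D\le2/3$. The section of $S$ at $u$ has length at least $h\bar\sigma(u)$ whenever $|\Gamma(u)-v|\le h$. It remains to show that such $u$ fill a fraction at least $ch/|D|$ of $\mathcal B_j$.

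Rescale $\mathcal B_j$ to the unit cube. By (∗), $\Gamma/D$ is then $K$-Lipschitz. It takes the value 0 at $x_0$ and the value 1 somewhere. So the unit cube contains a cube $I_0$ of side $c$ and a translate $I_0+\xi$ on which $\Gamma/D\le1/8$ and $\Gamma/D\ge7/8$, respectively. For each $u\in I_0$, the Lipschitz function $s\mapsto\Gamma(u+s\xi)/D$, $0\le s\le1$, crosses the interval with centre $v/D$ and half-length $h/|D|$. It therefore spends time at least $ch/|D|$ there. Integrating over $u\in I_0$ and applying Fubini's theorem proves (4.7).

*The stochastic error.* Fix a triple $(j,q_1,q_2)$. By disjointness and (4.7), $\sum c_S\mathcal O(S)/\nu(S)$ is an average of i.i.d. variables that are bounded by $K/(H_j^dh)$ and have absolute mean at most $K$. The same holds with $|c_S|$ in place of $c_S$. It also holds for each $\mathcal E(S)/\nu(S)$, because one observation has exposure at most $2h$, and $kh\le K$.

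Since $nH_j^dh=2^{jd}h^{-2\beta}$, Bernstein's inequality has the following consequence for $1\le z\le ch^{-2\beta}$. Outside an event of probability $Kk^2\exp(-z2^{jd})$, all these averages lie within $Kz^{1/2}h^\beta\le1/2$ of their means. We may then replace $\nu(S)$ by $\mathcal E(S)$ in the first average at a cost $Kz^{1/2}h^\beta$. If $q_0\in\{q,q'\}$, (4.6) now gives
$$|\hat\ell(q,q')-\lambda_e(e_0)|\le Kz^{1/2}h^\beta. \tag{4.8}$$

For such pairs, $q_1$ and $q_2$ lie within $KH_j^\alpha$ of $q_0$ on $\mathcal B_j$. The uniform $\eta$-entropy of a Hölder ball is at most $K\eta^{-d/\alpha}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). By (∗), with $\eta\asymp2^{-j\alpha}$, at most $\exp(K2^{jd})$ triples arise at scale $j$. A union bound over these triples and over $j$ shows that, for $K\le z\le ch^{-2\beta}$, inequality (4.8) holds for all pairs containing $q_0$ with probability at least $1-K\exp(-z/2)$.

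Finally, set $\hat\ell=\min_{q\in\mathcal Q}\max_{q'\in\mathcal Q}\hat\ell(q,q')$, which involves only finitely many statistics. Because
$$\min_q\hat\ell(q,q_0)\le\hat\ell\le\max_{q'}\hat\ell(q_0,q'),$$
$\hat\ell$ obeys the same tail bound. Integrating this bound shows that the truncated estimator $\hat\ell/\bar\sigma(x_0)$ of $\lambda(y_0|x_0)$ has root mean square error $O(h^\beta)$. Multiplying it by the survival estimator of Part 1 gives the same rate for the density.

*Part 3: the lower bounds.* We use Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). If the laws of one observation under two models have squared Hellinger distance $O(n^{-1})$, then the minimax risk is at least a constant times the difference between their targets.

Let $\varphi_0$ be the standard normal density, and choose $t_0>0$ with $\int_{-\infty}^{t_0-2}\varphi_0>s_1$. Let $\chi$ be smooth and supported in $[-1,1]$, with $\int\chi=0$ and $\chi(0)=1$. Let $\chi_d$ be smooth and supported in $[-1,1]^d$, with $0\le\chi_d\le1=\chi_d(0)$. For small $h>0$, put
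$$\varphi_h(t)=\varphi_0(t)+h^\beta\chi\Big(\frac{t-t_0}h\Big),\qquad \mu_0=y_0-t_0,\qquad \mu_h(x)=\mu_0+h\chi_d\Big(\frac{x-x_0}{h^{1/\alpha}}\Big).$$
The model $(\mu,\varphi)$ has uniform $X$, and $Y-\mu(X)$ is independent of $X$ with density $\varphi$. The normalization (2.1) introduces a shift and a positive scale factor, both convergent as $h\to0$. Hence, for large $L$ and small $h$, the uncensored models in (a)–(c) below belong to $\mathcal P_0$.

(a) The models $(\mu_0,\varphi_0)$ and $(\mu_0,\varphi_h)$ have squared Hellinger distance $O(h^{2\beta+1})$. Both targets differ by at least $ch^\beta$. This gives the lower bound $n^{-\beta/(2\beta+1)}$.

(b) The models $(\mu_0,\varphi_0)$ and $(\mu_h,\varphi_0)$ have squared distance $O(h^{2+\gamma})$. The normal density and hazard have nonzero derivatives at $t_0$, so both targets differ by at least $ch$. This gives $n^{-1/(2+\gamma)}$.

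(c) Let $\beta<1$, and compare $(\mu_0,\varphi_h)$ with $(\mu_h,\varphi_h)$. At $(x_0,y_0)$ the densities differ by $h^\beta+O(h)$, and the distribution functions by $O(h)$. So both targets differ by at least $ch^\beta$. The conditional laws agree outside a set of covariates of volume $O(h^\gamma)$. On that set, the triangle inequality through the two models in (b) bounds their squared distance by $K(h^{2\beta+1}+h^2)$. This gives $n^{-\beta/(\gamma+\min(2,2\beta+1))}$.

(d) Use the pair in (c), with $C=y_0-1$ when $|X-x_0|\le1/4$ and $C=\infty$ otherwise. Assumption (A4) holds by the choice of $t_0$. The uncensored region has probability at least $1/2$, so both models belong to $\mathcal P$. Wherever $\mu_h\ne\mu_0$, the observations depend on $\varphi_h$ only through its restriction to $(-\infty,t_0-1]$, where it equals $\varphi_0$. The squared distance is therefore $O(h^{2+\gamma})$, as in (b). This gives $n^{-\beta/(2+\gamma)}$.

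Cases (a)–(c) prove the lower bound for $\mathcal P_0$ and for its uncensored subclass. Cases (a), (b) and (d) prove it for $\mathcal P$. ∎

## Appendix

We assume (A1)–(A4) throughout and keep the notation of Section 4. Write $\psi=\psi_\lambda$, $I^*=I_e\cap(-\infty,L+1]$, and $\tau_j=\tau-j/(4L^2)$ for $j=1,2,3$. Then $F_e(\tau_3)\ge s_1+(4L)^{-1}$, so $W$ vanishes on $[\tau_3,\infty)$. The pairs considered in Step 1 have $\theta(u)$ in
$$\Theta=\{\theta:|\theta_1|\le3L^2,\ (2L^2)^{-1}\le1+\theta_2\le2L^2\}.$$

**Proposition A.1** *Let $\theta,\theta'\in\Theta$.*

*(i) If $\phi_\theta(t),\phi_{\theta'}(t)\in I^*$, then $|\Lambda_\theta(t)-\Lambda_{\theta'}(t)|\le K|\theta-\theta'|/(1+|t|)$.*

*(ii) Let $t,\phi_\theta(t)\in I^*$. If $t\ge-L-1$, then $|\lambda_\theta(t)-\lambda_e(t)|\le K|\theta|^{\beta\wedge1}$. If $\beta>1$, then*
$$\Lambda_\theta(t)=\Lambda_e(t)+\theta^T\psi(t)+O(|\theta|^{4/3}).$$
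*If $\beta>1$, and either $t\ge-L-1$ or (3.1) holds, then $|\psi'(t)|\le K/(1+|t|)$ and*
$$\lambda_\theta(t)=\lambda_e(t)+\theta^T\psi'(t)+O(|\theta|^{\beta\wedge2}).$$
*These last two statements also hold for $f_\theta$, $f_e$ and $\psi_f$.*

*(iii) We have $T_1(\Lambda_\theta)=-\theta_1/(1+\theta_2)$ and $T_2(\Lambda_\theta)=(1+\theta_1^2)/(1+\theta_2)^2$. Let $t_1=\phi_\theta^{-1}(\tau_2)$. If $\sup_{t\le t_1}|\Lambda-\Lambda_\theta|\le\eta$, then*
$$T_j(\Lambda)-T_j(\Lambda_\theta)=-\int_{-A}^{t_1}jt^{j-1}\Phi'(\Lambda_\theta(t))(\Lambda-\Lambda_\theta)(t)\,dt+O(\eta^2).$$

**Proof.** On $I^*$ we have $1-F_e\ge L^{-1}$. There, $\lambda_e\in\Sigma(\beta,K)$ and $\lambda_e(t)\le K/(1+t^2)$. Moreover $1+|\phi_\theta(t)|\asymp1+|t|$ on $\Theta$. Differentiation in $\theta$ gives (i).

For $\beta>1$, the remainder in the expansion of $\Lambda_\theta$ is at most
$$K\min\{|\theta|^2(1+|t|)^2,\ |\theta|/(1+|t|)\}\le K|\theta|^{4/3}.$$
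The rest of (ii) follows from Taylor's theorem. Under (3.1), the second derivatives of $\lambda_\theta(t)$ and $f_\theta(t)$ in $\theta$ remain bounded as $t\to-\infty$.

For (iii), note that $F_e(-L/s_0)\le s_0$. The choice of $A$ thus puts the quantiles of $\phi_\theta^{-1}(\varepsilon)$ of orders $s_0$ to $s_1$ inside $[-A,A]$. Integration by parts and (2.1) give the values of $T_j(\Lambda_\theta)$.

Since the $T_j$ are bounded, we need only prove the expansion for small $\eta$, in which case $t_\Lambda\le t_1$. For $t_\Lambda<t\le t_1$, monotonicity of $\Lambda_\theta$ gives $\Lambda(t)\ge v_1-2\eta$. As $\Phi'$ is Lipschitz and vanishes on $[v_1,\infty)$, we have $1-\Phi(\Lambda(t))=O(\eta^2)$ for such $t$. We may therefore replace $t_\Lambda$ by $t_1$ in the definition of $T_j$, with error $O(\eta^2)$. Expanding $\Phi$ completes the proof. ∎

The next two bounds take the place of smoothness of the censoring law. Let $\|w\|_V$ be the supremum norm plus the total variation of $w$ on the range of integration.

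**Proposition A.2** *(i) If $D$ is continuous and $D(-\infty)=0$, then $|\int_{-\infty}^tw\,dD|\le\|w\|_V\sup_{s\le t}|D(s)|$.*

*(ii) Let $\chi$ be nonincreasing with values in $[0,K]$. For $\eta\le1/2$, put $s^\pm=s\pm\eta(1+|s|)$ and $[\chi](s)=\chi(s^-)-\chi(s^+)$. Then*
$$\int\frac{[\chi](s)}{1+|s|}\,ds\le6K\eta.$$

**Proof.** Part (i) is integration by parts. For (ii), the condition $v\in[s^-,s^+]$ implies $\frac12(1+|s|)\le1+|v|\le\frac32(1+|s|)$. For fixed $v$, the integral of $(1+|s|)^{-1}$ over such $s$ is therefore at most $6\eta$. Now integrate with respect to $-d\chi(v)$. ∎

Below, $[\chi]$ is always formed with $\eta=K\rho$. We also use three standard inequalities, each for $z\ge1$.

(I) *Bernstein's inequality.* If $|\xi|\le\bar\xi$ and $\mathbb E\xi^2\le v$, then
$$|\mathbb P_j\xi-\mathbb E\xi|\le K\{(vz/n)^{1/2}+\bar\xi z/n\}$$
outside an event of probability $2\exp(-z)$.

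(II) *Its martingale version* (van de Geer, 1995, Lemma 2.1). Let $g$ be fixed and let the $\xi_i(s)$ be predictable. Outside an event of probability $2\exp(-z)$, the same bound holds for $\sup_t|\mathbb P_j\int_{-\infty}^t\xi\,dM^g|$ whenever $\sup_{i,s}|\xi_i(s)|\le\bar\xi$ and $\mathbb P_j\int\xi^2R^g\,d\Lambda_{\theta(X)}\le v$.

(III) *The Vapnik–Chervonenkis bound* (van der Vaart and Wellner, 1996, Theorem 2.14.9). Over a fixed VC class of sets, the empirical measure of $n'$ observations is within $K(z/n')^{1/2}$ of their law, outside an event of probability $K\exp(-z)$.

With $z=K\log n$, (I) and (II) hold simultaneously on any grid of polynomial size. This is enough for the suprema below, for two reasons. First, the polynomial pair $\tilde g_{B(x)}$ is fixed within a cell. Our integrands are then Lipschitz in $x$ and in the centre of $K_{2b}$, uniformly in time, with constants polynomial in $n$, on the events where the inverted quantities are bounded below. The $M_i^g$ have bounded total variation on the relevant range. Second, averages involving $R^g(s)$ or $r(s|\cdot)$ are monotone in $s$ once their coefficients are split into positive and negative parts. It suffices to control them, and their one-sided limits, at the quantiles of $E^g$ or $E$ whose orders are multiples of $n^{-2}$.

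**Proposition A.3** *Let $a\to0$ and $na^d\to\infty$, and let $k_0$ be a large enough constant. For every block $B$ and every $z\ge1$,*
$$P\Big(\|\tilde g_B-(m,\sigma)\|_B>K\big\{\omega_{n1}+(z/(na^d))^{1/2}\big\}\Big)\le K\exp(-z).$$

**Proof.** The error is bounded, so we may assume that $z\le cna^d$. The sets $\{Z\le q(X),\Delta=1\}$ and $\{Z\ge q(X)\}$, with $q$ a polynomial of degree at most $p$, form a VC class. Apply (I) to the numbers of observations in the subcubes, and (III) conditionally on these numbers. With probability at least $1-K\exp(-z)$, the empirical law in each $B_l$ is then within
$$\eta=K(k_0)(z/(na^d))^{1/2}\le(2L)^{-1}$$
of the law given $X\in B_l$, uniformly over this class. We work on this event. The remaining constants do not depend on $k_0$.

Fix a candidate $g$ and put $D=\|g-(m,\sigma)\|_B$, which is bounded. Markov's inequality for polynomials, applied to the difference between $g$ and the best approximation of $(m,\sigma)$, shows that the oscillation of $\theta(\cdot)$ on each subcube is at most
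$$\eta'=K(D/k_0+Da^{\alpha\wedge1}+\omega_{n1}).$$
Choose $u_l\in B_l$ and let $t_1=\phi_{u_l}^{-1}(\tau_2)$. For large $k_0$ and $n$, we have $\phi_u(t_1)\le\tau$ throughout $B_l$. Hence $\bar r(s)=P(E^g\ge s|X\in B_l)\ge L^{-1}$ for $s\le t_1$. By integration by parts, $\hat\Lambda_l^g(t)$ is within $K\eta$ of
$$\mathbb E\Big[\int_{-\infty}^t\frac{r(\phi_X(s)|X)}{\bar r(s)}\,d\Lambda_{\theta(X)}(s)\ \Big|\ X\in B_l\Big],\qquad t\le t_1.$$
The weight in this integral has conditional mean one and bounded $\|\cdot\|_V$. By Propositions A.1(i) and A.2(i), the display is within $K\eta'$ of $\Lambda_{\theta(u_l)}(t)$.

Proposition A.1(iii) shows that $|T_1(\Lambda_\theta)|+|T_2(\Lambda_\theta)-1|\asymp|\theta|$ on $\Theta$, and then that
$$cD-K(\eta+\eta')\le Q(g)\le K(D+\eta+\eta').$$
Fix $k_0$ so large that, for large $n$, the terms of $K\eta'$ containing $D$ sum to at most $cD/2$. The net contains a pair with $D\le\omega_{n1}+n^{-1}$. Comparing the minimizer with this pair proves the result. ∎

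**Proposition A.4** *Assume also (A5) and $\beta>1$. Uniformly in $x$,*
$$\theta^{\hat g}(x)=-U^{(2)}(x)+\mathrm{Rem},\qquad |\theta^{\hat g}(x)|+|U^{(2)}(x)|=O_P(\rho).$$
*Moreover,*
$$\sup_s\Big|\int U^{(2)}(u)r(s|u)f_X(u)\,du\Big|=O_P((\log n/n)^{1/2}). \tag{A.1}$$

**Proof.** Condition on the first part of the sample. By Proposition A.3, we may assume that the pilot error is at most $K\rho$ on every block. Let $g=\tilde g_{B(x)}$ and $\theta=\theta^g$. The window $\{u\in[0,1]^d:|u-x|\le a\}$ lies in $B(x)$, and $\phi_u(\tau_1)\le\tau$ on it.

Put $G_x^g(s)=\mathbb E\hat G_x(s)$. By (A1), (A4) and $K_1(0)>0$, the eigenvalues of $G_x(s)$ and $G_x^g(s)$ lie in $[c,K]$ for $s\le\tau_1$, including at boundary points $x$. By (I), $\hat G_x-G_x^g=O_P(\rho)$ uniformly. Define $\hat w$ and $w^g$ like $w_x$, with $\hat G_x$ and $G_x^g$ in place of $G_x$. For $t\le\tau_1$,
$$\hat\Lambda_x(t)=\mathbb P_2\int_{-\infty}^t\hat w(X,s)R^g(s)\,d\Lambda_{\theta(X)}(s)+\mathbb P_2\int_{-\infty}^t\hat w(X,s)\,dM^g(s). \tag{A.2}$$

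Consider the first term. The weights reproduce polynomials: $\mathbb P_2[\hat w(X,s)R^g(s)q(X)]=q(x)$ when $q$ has degree at most $p$. The matrix $\hat G_x(s)^{-1}$ is bounded and nondecreasing in the positive semidefinite order. Its entries thus have bounded variation, and $\mathbb P_2\|\hat w(X,\cdot)R^g\|_V=O_P(1)$.

On the window,
$$\theta(u)-\theta(x)=q(u)+O(\omega_{n1}+\rho a^{\alpha\wedge1})$$
for a pair $q$ of polynomials of degree at most $p$ with $q(x)=0$. Proposition A.1(ii) therefore gives
$$\Lambda_{\theta(u)}=\Lambda_{\theta(x)}+q(u)^T\psi+D_u,\qquad \sup_{s\le\tau_1}|D_u(s)|\le K(\omega_{n1}+\rho a^{\alpha\wedge1}+\rho^{4/3}).$$
Polynomial reproduction removes the middle term, and Proposition A.2(i) bounds the contribution of $D_u$. The first term of (A.2) thus equals $\Lambda_{\theta(x)}(t)$, up to an error that is both $\mathrm{Rem}$ and $O_P(\rho)$.

By (II), the second term of (A.2) is $O_P(\rho)$, and replacing $\hat w$ by $w^g$ changes it by $O_P(\rho^2)$. Hence $\hat\Lambda_x-\Lambda_{\theta(x)}=O_P(\rho)$ on $(-\infty,\tau_1]$. If $\hat\Lambda_x$ were equal to $\Lambda_{\theta(x)}$, Step 2 would return $(m(x),\sigma(x))$ exactly. Apply Proposition A.1(iii), use $\Phi'(\Lambda_{\theta(x)})=J(F_e)(1-F_e)+O(\rho)$, and interchange the integrals. We obtain $\theta^{\hat g}(x)=O_P(\rho)$ and
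$$\theta^{\hat g}(x)=-\mathbb P_2\int w^g(X,s)W(s)\,dM^g(s)+\mathrm{Rem}.$$

After a change of variable, the last average differs from $U^{(2)}(x)$ by
$$\mathbb P_2\int\big\{w^g(X,\phi_X^{-1}(s))W(\phi_X^{-1}(s))-w_x(X,s)W(s)\big\}\,dM(s). \tag{A.3}$$
The integrand vanishes for $s>\tau_2$. For $u$ in the window, both $G_x^g(\phi_u^{-1}(s))$ and $G_x(s)$ lie between $G_x(s^+)$ and $G_x(s^-)$ in the positive semidefinite order. Also, $W$ is Lipschitz and is constant on each side of a bounded interval. The integrand is thus at most $KK_{1x}(X)\{\rho+[\operatorname{tr}G_x](s)\}$.

By Proposition A.2(ii), the summands of (A.3) have second moment at most $K\rho a^{-d}$. They are centred and bounded by $Ka^{-d}$. By (I), (A.3) is uniformly $O_P(\rho^{3/2})$, which proves the representation.

Finally, the summands of $U^{(2)}(x)$ are centred and bounded by $KK_{1x}(X)$, so (I) gives $U^{(2)}=O_P(\rho)$. After integration against $r(s|x)f_X(x)\,dx$ they are bounded by $K$, and (I) gives (A.1). ∎

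**Proposition A.5** *Assume also (A5) and $\beta>1$, and let $g=\hat g$. Uniformly on $\Omega$,*
$$\hat\Lambda_e^g(\hat e)=\Lambda_e(\hat e)+\mathrm{Rem},\qquad \hat\lambda_e^g(\hat e)=\lambda_e(\hat e)+V^{(3)}(e)+\mathrm{Rem},$$
*and $V^{(3)}(e)=O_P((\log n/(nb))^{1/2})$. Under (3.1), the restriction $e\ge-L$ is unnecessary.*

**Proof.** Condition on the first two parts of the sample. By Proposition A.4, we may assume that $|\theta|$ and $|U^{(2)}|$ are at most $K\rho$. Let $\bar e$ be the largest value of $e$ on the set considered. All arguments below are at most $\bar e+(2L)^{-1}$. On this range $r^g(s)=\mathbb ER^g(s)\ge L^{-1}$, and $\hat r-r^g=O_P(n^{-1/2})$ by (III).

We first treat the drift, which is the first term of (4.1). Put $\bar U(s)=\mathbb P_3[R^g(s)U^{(2)}(X)]$. Since $|r(\phi_u(s)|u)-r(s|u)|\le[r(\cdot|u)](s)$, inequality (I) and (A.1) give
$$|\bar U(s)|\le O_P((\log n/n)^{1/2})+K\rho\,[r](s), \tag{A.4}$$
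uniformly in $s$. By Propositions A.1(ii) and A.4, the drift of $\hat\lambda_e^g(\hat e)$ is
$$\lambda_e(\hat e)-\int K_{2b}(\hat e-s)\frac{\bar U(s)^T\psi'(s)}{\hat r(s)}\,ds+\mathrm{Rem}.$$
By (A.4) and Proposition A.2(ii), the integral is $O_P((\log n/n)^{1/2}+\rho^2/b)=\mathrm{Rem}$.

Similarly, Propositions A.1(ii), A.2(i) and A.4 show that the drift of $\hat\Lambda_e^g(t)$ is
$$\Lambda_e(t)-\int_{-\infty}^t\frac{\bar U(s)^T}{\hat r(s)}\,d\psi(s)+\mathrm{Rem}.$$
Split this integral at $-n^\eta$, for a small constant $\eta>0$. To the left, $\|\bar U/\hat r\|_V=O_P(\rho)$ and $|\psi|\le Kn^{-\eta}$, so the contribution is $O_P(\rho n^{-\eta})$. To the right, $|\psi'|\le Kn^\eta$. By (A.4) and Proposition A.2(ii), that contribution is $O_P(n^{2\eta}\{(\log n/n)^{1/2}+\rho^2\})$. Both are $\mathrm{Rem}$ when $\eta$ is small enough.

We turn to the martingale in (4.1). By (II), it contributes $O_P(n^{-1/2})$ to $\hat\Lambda_e^g$, which proves the first assertion. Again by (II), replacing $\hat r$ by $r^g$ changes its contribution to $\hat\lambda_e^g$ by $O_P(n^{-1/2}(\log n/(nb))^{1/2})$. It remains to bound
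$$\mathbb P_3\int\Big\{\frac{K_{2b}(e'-\phi_X^{-1}(s))}{r^g(\phi_X^{-1}(s))}-\frac{K_{2b}(e-s)}{r(s)}\Big\}\,dM(s), \tag{A.5}$$
uniformly over $|e'-e|\le K\rho(1+|e|)$.

Both denominators lie between $r(s^+)$ and $r(s^-)$. The integrand is bounded by $K/b$ and vanishes outside two intervals of length $Kb$. On these intervals it is also bounded by
$$Kb^{-1}\{\rho(1+|s|)/b+[r](s)\}.$$
Since $\lambda_e(s)\le K/(1+s^2)$, Proposition A.2(ii) bounds the second moment of a summand by $K\rho/b^2$. The summands are centred and bounded by $K/b$. By (I), (A.5) is
$$O_P\Big(\Big(\frac\rho b\cdot\frac{\log n}{nb}\Big)^{1/2}+\frac{\log n}{nb}\Big)=\mathrm{Rem}.$$
The bound for $V^{(3)}$ also follows from (I).

When $e$ is unbounded below, the grids need only cover $e\ge-n^3$. Indeed, with probability tending to one, no uncensored $E_i$ lies below $-n^3/2$. As $\Lambda_e(-n^3/2)=O(n^{-3})$, all the smoothed martingale terms are then $O(n^{-3}/b)$ for $e<-n^3$. ∎
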